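\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Short proofs of lower bounds on sparse outer approximations of polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Iroume and Molinaro~\cite{dim} exhibited polytopes for which sparse valid inequalities leave an error of order $\sqrt n$ in each of the following settings: (1) exponentially many dense inequalities may be added; (2) the polytope may be rotated first; (3) the error is measured in a random direction. We give short, self-contained proofs of these results, with better constants. The first two follow from one observation: the signs of the coefficients of a valid inequality suffice to certify that it does not cut off a given test point. The third follows by comparing the volumes of two balls.
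\end{abstract}

\section{Introduction}

The paper~\cite{dmw} asked how much is lost when a polytope is described using only inequalities with few non-zero coefficients, the kind of cutting-plane that integer programming solvers prefer (see also the survey~\cite{survey}). Dey, Iroume and Molinaro~\cite{dim} then showed that the loss can remain of the order of the diameter under several more generous rules. Their first theorem, on LP relaxations, already has a proof of a few lines, which is recalled in Appendix A. Here we simplify the proofs of the other three, which answer the following questions.

\begin{enumerate}
\item \emph{Does a budget of dense inequalities remove the error?} The negative answer in~\cite{dim} is obtained by splitting each inequality into its large and small coefficients, estimating a variance and applying Bernstein's inequality. We keep the test points of that proof, namely $\frac23v$ for a random $v\in\{-1,1\}^n$, but discard the magnitudes of the coefficients. What remains is the identity $\|v+s\|_1=n+sv$ for sign vectors $v$ and $s$.

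\item \emph{Does a well-chosen rotation remove the error?} The difficulty is that there are infinitely many sparse inequalities. In~\cite{dim} they are reduced to a finite family by polarity and a theorem on polytopal approximation of convex bodies; the resulting multiplicative error must then be converted into an additive one. We need no approximation, because the infinite family has few sign patterns.

\item \emph{Is the error small in a typical direction?} The negative answer in~\cite{dim} uses Gaussian concentration three times, together with a union bound over the vertices of the polytope. We use only the Cauchy--Schwarz inequality and the volumes of the $l_1$ and $l_2$ balls.
\end{enumerate}

The closest other argument we know is due to Conforti, Di Summa and Faenza~\cite[Lemmas 16 and 17]{cdf}, who show that approximating the cross-polytope takes exponentially many inequalities. They use Carath\'eodory's theorem to replace each inequality by at most $n$ facet inequalities, and then count the scaled sign vectors that one facet cuts off. Our argument skips this decomposition and its loss of a factor $n$, and it applies directly to infinite families, as the second question requires. Its midpoint step is the one behind the hiding sets of Kaibel and Weltge~\cite{kw}.

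The remaining ingredients are classical, and we include their proofs. They are the exponential moment method~\cite{hoeffding}, a weak form of Schl\"afli's bound on the number of orthants met by a subspace (see~\cite{cover}), and a volume comparison familiar from the study of sections of the cross-polytope (see~\cite[Lecture 4]{ball}). Counting sign patterns is also a standard way to prove lower bounds on ranks and widths; see~\cite{afr} and~\cite[Section 3.3]{malykhin}. Our contribution is the reduction of the first two questions to such a count (Lemma~\ref{lem:signs}).

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the theorems. They are proved in Sections~\ref{sec:dense}--\ref{sec:directions}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

We write $[n]=\{1,\dots,n\}$, $ax$ for the inner product of $a,x\in\R^n$, and $\|x\|$ for the Euclidean norm. The \emph{sign pattern} $\sgn(a)\in\{-1,1\}^n$ has $i$th entry $1$ if $a_i\ge0$ and $-1$ if $a_i<0$.

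Throughout, $k\in[n]$. We call $ax\le b$ \emph{$k$-sparse} if the support of $a$ has size at most $k$. For a polytope $P\subseteq\R^n$, let $P^k$ be the set of points satisfying every $k$-sparse inequality valid for $P$. If $\D$ is a set of valid inequalities for $P$, then $P^{k,\D}$ consists of the points of $P^k$ that also satisfy $\D$. The error of an outer approximation $Q\supseteq P$, and the error of $P^k$ in a direction $c$, are
\[
d(P,Q)=\max_{x\in Q}\min_{y\in P}\|x-y\|,
\qquad
gap_P^k(c)=\max_{x\in P^k}cx-\max_{x\in P}cx .
\]

\subsection{The polytopes}

Let $\P_{t,n}=\{x\in[0,1]^n:\sum_i x_i\le t\}$. As in~\cite{dim}, let $\overline{\P_{t,n}}$ be the convex hull of the $2^n$ copies of $\P_{t,n}$ obtained by changing signs of coordinates. The union of these copies is the convex set on the right below, so
\begin{equation}\label{eq:P}
\overline{\P_{t,n}}=\{x\in[-1,1]^n:\|x\|_1\le t\}.
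\end{equation}
We also have
\begin{equation}\label{eq:box}
[-\lambda,\lambda]^n\subseteq\big(\overline{\P_{t,n}}\big)^k
\qquad\text{if } 0\le\lambda\le1 \text{ and } \lambda k\le t .
\end{equation}
Indeed, take $x$ in this box and a valid $k$-sparse inequality $ax\le b$. Setting the coordinates of $x$ outside the support of $a$ to zero preserves $ax$, and by~\eqref{eq:P} it gives a point of $\overline{\P_{t,n}}$.

\section{Main results}\label{sec:main}

The first result (Section~\ref{sec:dense}) concerns a budget of dense inequalities.

\begin{thm}\label{thm:dense}
Let $P=\overline{\P_{n/2,n}}$ and $k\le 3n/4$. If $\D$ is a set of at most $e^{n/8}$ valid inequalities for $P$, then
\[
d(P,P^{k,\D})\ge\frac{\sqrt n}{6}.
\]
\end{thm}

This contains \cite[Theorem 6]{dim}, which has the same conclusion for even $n$, $k\le n/100$ and $|\D|\le e^{n/600^2}$. In Section~\ref{sec:rotation} the same argument is applied to rotations.

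\begin{thm}\label{thm:rotation}
Let $P=\overline{\P_{n/2,n}}$ and $k\le n/100$. If $R$ is any orthogonal $n\times n$ matrix, then
\[
d\big(RP,(RP)^k\big)\ge\frac{\sqrt n}{6}.
\]
\end{thm}

This contains \cite[Theorem 7]{dim}, which gives the bound $\Omega(\sqrt n)$ for even $n$ and $k\le n/200^3$. The last result (Section~\ref{sec:directions}) concerns random directions.

\begin{thm}\label{thm:directions}
Let $n$ be even, $P=\overline{\P_{n/10,n}}$ and $k\le n/10$. If $C$ is uniform on the unit sphere of $\R^n$, then
\[
\Pr\left(gap_P^k(C)\ge\frac{\sqrt n}{6}\right)\ge1-\left(\frac2\pi\right)^{n/2}.
\]
\end{thm}

Since $(\pi/2)^{n/2}\ge(3/2)^{n/2}\ge 1+n/4$, this contains \cite[Theorem 8]{dim}, which gives a gap of $\sqrt n/20$ with probability at least $1-4/n$ for $n\ge1000$ divisible by $10$.

\section{Adding dense cuts}\label{sec:dense}

Theorems~\ref{thm:dense} and~\ref{thm:rotation} both rest on the following lemma.

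\begin{lemma}\label{lem:signs}
Let $\D$ be a possibly infinite set of valid inequalities $ax\le b$ for $P=\overline{\P_{n/2,n}}$, and let $S$ be the set of their sign patterns $\sgn(a)$. If $|S|\le e^{n/8}$, then there is $v\in\{-1,1\}^n$ such that $\frac23v$ satisfies $\D$ and has distance at least $\sqrt n/6$ from $P$.
\end{lemma}

\begin{proof}
The average of $\sum_{s\in S}e^{sv/2}$ over $v\in\{-1,1\}^n$ is $|S|\cosh(1/2)^n$. This is at most $e^{n/4}$, because $\cosh(1/2)\le e^{1/8}$. Hence some $v$ has $sv\le n/2$ for all $s\in S$.

Take $ax\le b$ in $\D$ and put $s=\sgn(a)$. Then
\[
\|v+s\|_1=\sum_{i=1}^n(1+s_iv_i)=n+sv\le\frac{3n}{2},
\]
so $(v+s)/3\in P$ by~\eqref{eq:P}. Since $av\le\|a\|_1=as$, validity gives
\[
a\left(\frac{2v}{3}\right)\le a\left(\frac{v+s}{3}\right)\le b .
\]
Finally, every $y\in P$ satisfies $\sqrt n\,\|\frac23v-y\|\ge\|\frac23v-y\|_1\ge\frac{2n}3-\frac n2=\frac n6$.
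\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Lemma~\ref{lem:signs} applies because $|S|\le|\D|\le e^{n/8}$. The resulting point $\frac23v$ lies in $P^k$ by~\eqref{eq:box}, since $\frac23k\le\frac n2$. It therefore lies in $P^{k,\D}$.
\end{proof}

\section{Sparse approximation after a rotation}\label{sec:rotation}

For Theorem~\ref{thm:rotation} we need the classical fact that a low-dimensional subspace has few sign patterns. A crude bound is enough, and the standard device of encoding a polyhedron by one of its vertices provides it.

\begin{lemma}\label{lem:count}
The vectors of a $k$-dimensional subspace $L\subseteq\R^n$ have at most $2^k\binom nk$ sign patterns.
\end{lemma}

\begin{proof}
Let $s=\sgn(a)$ with $a\in L$. The polyhedron
\[
\{z\in L:\ z_i\ge0\text{ if }s_i=1,\quad z_i\le-1\text{ if }s_i=-1\}
\]
contains a large multiple of $a$ and contains no line. It therefore has a vertex $z$, and $\sgn(z)=s$. Being a vertex, $z$ is the unique solution in $L$ of a system $z_i=c_i$ $(i\in I)$, where $I\subseteq[n]$ has $k$ elements and $c\in\{0,-1\}^I$. So the pair $(I,c)$ determines $s$, and there are $2^k\binom nk$ such pairs.
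\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rotation}]
For each $k$-sparse inequality $\alpha y\le b$ valid for $RP$, the inequality $(R^\top\alpha)x\le b$ is valid for $P$. Let $\D$ be the set of all inequalities obtained in this way. Their coefficient vectors lie in $\binom nk$ subspaces of dimension $k$, each spanned by $k$ rows of $R$.

The binomial theorem and $k\le n/100$ give $\binom nk\le100^k(1+\frac1{100})^n\le(100e)^{n/100}$. By Lemma~\ref{lem:count} and $2\cdot10^4<e^{10}$, the number of sign patterns in $\D$ is at most
\[
2^k\binom nk^2\le\left(2\cdot10^4e^2\right)^{n/100}<e^{12n/100}<e^{n/8}.
\]
Lemma~\ref{lem:signs} now gives a point $x$ that satisfies $\D$ and has distance at least $\sqrt n/6$ from $P$. Then $Rx$ belongs to $(RP)^k$ and has the same distance from $RP$.
\end{proof}

\section{Approximation along a random direction}\label{sec:directions}

We prove Theorem~\ref{thm:directions} by showing that every direction with a small gap lies in a cross-polytope of small volume.

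\begin{proof}[Proof of Theorem~\ref{thm:directions}]
By~\eqref{eq:box}, $P^k$ contains $[-1,1]^n$. By~\eqref{eq:P}, every $x\in P$ has $\|x\|^2\le\|x\|_1\le n/10$, and hence $\|x\|\le\sqrt n/3$. Thus every unit vector $c$ satisfies
\[
gap_P^k(c)\ge\|c\|_1-\frac{\sqrt n}{3}.
\]
Let $A$ be the set of unit vectors with gap less than $\sqrt n/6$. It follows that the cone $\{rc:0\le r\le1,\ c\in A\}$ lies in the $l_1$ ball of radius $\sqrt n/2$, whose volume is $n^{n/2}/n!$. The probability that $C\in A$ is the volume of this cone divided by the volume of the Euclidean unit ball, which is $\pi^m/m!$ for $n=2m$. Therefore
\[
\Pr(C\in A)\le\frac{(2m)^m\,m!}{(2m)!\,\pi^m}=\prod_{j=1}^m\frac{2m}{\pi(m+j)}\le\left(\frac2\pi\right)^m. \qedhere
\]
\end{proof}

\appendix
\section*{Appendix A}

For completeness we recall the remaining main result of~\cite{dim}. Both the example and the argument are taken from that paper.

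\begin{thm}[{\cite[Theorem 5]{dim}}]
For even $n$, the polytope $P=\P_{n/2,n}$ is the integer hull of some polytope $Q_n\subseteq[0,1]^n$ with $d(P,P^k\cap Q_n)=\Omega(\sqrt n)$ for all $k\le n/2$.
\end{thm}

\begin{proof}
Let $Q_n$ consist of the points of $[0,1]^n$ in which any $\frac n2+1$ coordinates sum to at most $\frac n2$. Its integer points are the $0/1$ vectors with at most $\frac n2$ ones, and these are the vertices of $P$. The point $x$ with all coordinates equal to $\frac n{n+2}$ lies in $Q_n$. It also lies in $P^k$, since keeping any $k$ of its coordinates and setting the others to zero gives a point of $P$. Its distance from $P$ is at least $(\|x\|_1-\frac n2)/\sqrt n=\frac{n-2}{2n+4}\sqrt n$.
\end{proof}

\end{document}
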